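\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\interior}{int}

\title{A direct convergence proof for the\\ multiobjective barrier method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent Fukuda, Gra\~na Drummond and Raupp showed that every
  accumulation point of their multiobjective barrier method (MBM)
  minimizes a monotone scalarization of the objective, and is
  therefore a Pareto or weak Pareto optimum. We prove this theorem,
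  with no additional hypothesis, from two inequalities and one passage
  to the limit. The proof uses no lemma and does not study the optimal
  values of the subproblems. It also covers nonmonotone parameters,
  inexact iterates, logarithmic barriers on unbounded sets and the
  local version of the method.\\

  \noindent \textbf{Keywords:} Accumulation points, barrier methods,
  monotone scalarization, Pareto optimality.
\end{abstract}


\section{Introduction}

Barrier methods approach the solutions of a constrained problem
through strictly feasible points, by adding to the objective a
vanishing multiple of a function that blows up when a constraint
becomes active~\cite{FM68,Ber16}. Fukuda, Gra\~na Drummond and
Raupp~\cite{FGDR18} carried this idea over to problems with several
objectives. Their \emph{multiobjective barrier method} (MBM) uses a
vector-valued barrier and scalarizes the penalized objective with a
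monotone auxiliary function. Their main
result~\cite[Theorem~4.2]{FGDR18} asserts the optimality of all
accumulation points of the iterates.

The only proof of this result that we know of is the original one,
which goes through the optimal values of the subproblems. It compares
consecutive subproblems to show that these values are nonincreasing,
deduces that they converge, identifies their limit by contradiction,
and reaches the accumulation points by a second contradiction. Along
the way, it needs the fact that the auxiliary function preserves
nonstrict inequalities. In this note, we show that all of these steps
can be omitted. We place the optimal value of each subproblem between
two quantities whose limits are given by continuity, and then discard
it.

The ingredients are classical. Testing the subproblem at a fixed
strictly feasible point is the standard device of the scalar
theory~\cite{FM68,Ber16}, and it occurs in~\cite{FGDR18} as well. The
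closest scalar argument known to us is
Nesterov's~\cite[Section~1.3]{Nes04}, which obtains the limit of the
optimal values from an upper and a lower estimate. The passage from a
monotone scalarization to Pareto optimality is also well
known~\cite[Chapter~5]{Jah04}. More general convergence theories rest
on inequalities that link consecutive
subproblems~\cite[Section~2]{BL15}, or on epi-convergence
(\cite[Theorem~7.31]{RW98}, \cite[Proposition~2.3]{Roy22}). Our
contribution is a shorter arrangement of the classical ingredients, in
which there is no limit of optimal values to find, no relation between
subproblems to establish and no epi-limit to identify. None of the
results just cited is used in our proofs.

The note is organized as follows. Sections~\ref{sec:prob}
and~\ref{sec:met} recall the problem and the method.
Section~\ref{sec:conv} contains the proof and its consequences for
convergence of the whole sequence. Section~\ref{sec:ex} gives two
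examples, which show that two secondary statements of~\cite{FGDR18}
need small corrections. Section~\ref{sec:final} concludes. All
references to~\cite{FGDR18} concern the preprint of March 2018.


\section{The multicriteria problem and its barriers}
\label{sec:prob}

For $u,v \in \R^m$, the relations $u \le v$ and $u < v$ are understood
to hold in every coordinate. We write $\R^m_+ := \{u \in \R^m : u \ge
0\}$ and $e := (1,\dots,1)^\top \in \R^m$. Let $f \colon \R^n \to
\R^m$ and $g \colon \R^n \to \R^p$ be continuous, and put
\[
  D := \{x \in \R^n : g(x) \le 0\}, \qquad
  D^o := \{x \in \R^n : g(x) < 0\}.
\]
The set $D$ is closed and contains $D^o$, which is assumed to be
nonempty. The problem is
\begin{equation}
  \label{eq:prob}
  \mbox{minimize } f(x) \quad \mbox{subject to } x \in D.
\end{equation}
A point $\bar x \in D$ is a \emph{weak Pareto optimum} if no $y \in D$
satisfies $f(y) < f(\bar x)$. It is a \emph{Pareto optimum} if no $y
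\in D$ satisfies both $f(y) \le f(\bar x)$ and $f(y) \ne f(\bar x)$.

\begin{definition}[\cite{FGDR18}]
  A continuous map $B \colon D^o \to \R^m_+$ is a \emph{multiobjective
  barrier} for $D$ if, along each sequence in $D^o$ on which some
  component of $g$ tends to zero, some component of $B$ tends to
  $+\infty$.
\end{definition}


\section{The multiobjective barrier method}
\label{sec:met}

\subsection{Auxiliary functions}

We call $\Phi \colon \R^m \to \R$ \emph{$w$-increasing} if $\Phi(u) <
\Phi(v)$ whenever $u < v$, and \emph{$s$-increasing} if $\Phi(u) <
\Phi(v)$ whenever $u \le v$ and $u \ne v$. The second property implies
the first. An \emph{auxiliary function} is a continuous $w$-increasing
function on $\R^m$.

\subsection{The algorithm}

\begin{algorithm}[MBM~\cite{FGDR18}]
  Given a multiobjective barrier $B$, an auxiliary function $\Phi$ and
  positive parameters $\tau_k$ that decrease strictly to zero, choose
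  \begin{equation}
    \label{eq:sub}
    x^k \in \argmin_{x \in D^o} \Phi\big(f(x) + \tau_k B(x)\big),
    \qquad k = 1,2,\dots
  \end{equation}
\end{algorithm}

\noindent This is the weak version of MBM. The strong version is the
special case in which $\Phi$ is $s$-increasing. We keep the standing
hypothesis of~\cite{FGDR18}, namely
\begin{equation}
  \label{eq:hyp}
  \inf_{x \in D^o} \Phi(f(x)) = \inf_{x \in D} \Phi(f(x)) \in \R.
\end{equation}


\section{Convergence analysis}
\label{sec:conv}

The following statement is~\cite[Theorem~4.2]{FGDR18}.

\begin{theorem}
  \label{thm:main}
  Assume~\eqref{eq:hyp}, and let $\bar x$ be an accumulation point of
  a sequence $\{x^k\}$ produced by either version of MBM. Then $\bar x
  \in \argmin_{x \in D} \Phi(f(x))$, and $\bar x$ is a weak Pareto
  optimum of~\eqref{eq:prob}. If $\Phi$ is $s$-increasing, then $\bar
  x$ is a Pareto optimum of~\eqref{eq:prob}.
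\end{theorem}

\begin{proof}
  Fix $x \in D^o$. Since $-\tau_k e < 0 \le \tau_k B(x^k)$, the
  $w$-increasing property of $\Phi$ and~\eqref{eq:sub} give,
  respectively,
  \begin{equation}
    \label{eq:key}
    \Phi\big(f(x^k) - \tau_k e\big)
    < \Phi\big(f(x^k) + \tau_k B(x^k)\big)
    \le \Phi\big(f(x) + \tau_k B(x)\big).
  \end{equation}
  Take limits in the two outer terms along a subsequence converging
  to~$\bar x$. As $f$ and $\Phi$ are continuous and $\tau_k \to 0$, we
  get $\Phi(f(\bar x)) \le \Phi(f(x))$. This holds for every $x \in
  D^o$, and $\bar x$ lies in the closed set $D$. So,
  by~\eqref{eq:hyp}, $\bar x$ minimizes $\Phi \circ f$ on~$D$.

  Hence no $y \in D$ satisfies $f(y) < f(\bar x)$, as that would give
  $\Phi(f(y)) < \Phi(f(\bar x))$. If $\Phi$ is $s$-increasing, the
  same reason excludes $f(y) \le f(\bar x)$ with $f(y) \ne f(\bar x)$.
\end{proof}

This completes the proof of the main theorem. We add some comments on
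what the argument requires.

\begin{enumerate}[leftmargin=*]

\item The parameters need only be positive and tend to zero. Their
  monotonicity, on which~\cite[Lemma~4.1]{FGDR18} depends, was not
  used. Neither were the continuity and the blow-up of $B$.

\item The subproblems may be solved inexactly. If $x^k \in D^o$ attains
  the infimum in~\eqref{eq:sub} up to an error $\varepsilon_k \to 0$,
  we add $\varepsilon_k$ to the last term of~\eqref{eq:key}, and its
  limit does not change.

\item Nonnegativity of $B$ can be relaxed. It suffices that $B(x^k) >
  -ce$ along the convergent subsequence, for some constant $c$, since
  we may replace $e$ by $ce$ in~\eqref{eq:key}. This always holds for
  the logarithmic barrier $B(x) = -\big[\sum_{i=1}^p
  \log(-g_i(x))\big] e$, even if $D$ is unbounded. Indeed, $\log s < s$
  for $s > 0$ gives $B(x^k) > \big[\sum_{i=1}^p g_i(x^k)\big] e$, and
  the right-hand side converges along the subsequence.

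\item Hypothesis~\eqref{eq:hyp} is necessary for the first conclusion.
  Without it, the proof still gives $\Phi(f(\bar x)) \le \inf_{x \in
  D^o} \Phi(f(x))$, and equality holds because $\bar x$ is a limit of
  points of $D^o$. Thus an accumulation point minimizes $\Phi \circ f$
  on $D$ if and only if~\eqref{eq:hyp} holds.

\end{enumerate}

We turn to convergence of the whole sequence. The next statement
appears in~\cite[Corollary~4.3]{FGDR18} with the existence of an
accumulation point in place of boundedness. Example~\ref{ex:unb} shows
that this weaker assumption is not enough.

\begin{corollary}
  \label{cor:full}
  Assume~\eqref{eq:hyp}, and let $\bar x$ be the only minimizer of
  $\Phi \circ f$ on $D$. If a sequence $\{x^k\}$ produced by MBM is
  bounded, then $x^k \to \bar x$, and $\bar x$ has the optimality
  properties stated in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
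  The sequence has an accumulation point, and by
  Theorem~\ref{thm:main} every such point equals $\bar x$. A bounded
  sequence in $\R^n$ with a single accumulation point converges to it.
\end{proof}

\subsection{The local version and its convergence}

Let $V \subset \R^n$ be compact with nonempty interior. Local
MBM~\cite[Section~4.1]{FGDR18} replaces $D^o$ in~\eqref{eq:sub} by
$D^o \cap \interior(V)$, and replaces~\eqref{eq:hyp} by
\begin{equation}
  \label{eq:hyploc}
  \inf_{x \in D^o \cap \interior(V)} \Phi(f(x))
  = \inf_{x \in D \cap V} \Phi(f(x)) \in \R.
\end{equation}
The result below is~\cite[Theorem~4.4]{FGDR18} with two adjustments:
we state explicitly that $\bar x \in V$, and we claim optimality only
on $D \cap U$. Both are needed, by Example~\ref{ex:loc}.

\begin{theorem}
  \label{thm:loc}
  Assume~\eqref{eq:hyploc}. Let $\bar x$ be the only minimizer of
  $\Phi \circ f$ on $D \cap U$, where $\bar x \in V \subset U \subset
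  \R^n$. Then every sequence produced by local MBM converges to $\bar
  x$. This point is a weak Pareto optimum of $f$ on $D \cap U$, and a
  Pareto optimum on that set if $\Phi$ is $s$-increasing.
\end{theorem}

\begin{proof}
  The iterates lie in the compact set $D \cap V$. Let $\tilde x$ be
  any of their accumulation points. Now~\eqref{eq:key} holds for all
  $x \in D^o \cap \interior(V)$, so the same limit gives $\Phi(f(\tilde
  x)) \le \Phi(f(x))$ for these $x$. From~\eqref{eq:hyploc} and $\bar x
  \in D \cap V$, we get $\Phi(f(\tilde x)) \le \Phi(f(\bar x))$. Since
  $\tilde x \in D \cap U$, uniqueness forces $\tilde x = \bar x$, and
  so $x^k \to \bar x$. The last paragraph of the proof of
  Theorem~\ref{thm:main}, with $D \cap U$ in place of $D$, gives the
  remaining claims.
\end{proof}


\section{Two examples}
\label{sec:ex}

In both examples, $n = m = p = 1$, $g(t) = -t$ and $\Phi(u) = u$. Thus
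$D = [0,+\infty)$, $D^o = (0,+\infty)$, and both notions of Pareto
optimality reduce to ordinary minimality. The first example concerns
the boundedness assumption in Corollary~\ref{cor:full}.

\begin{example}
  \label{ex:unb}
  Let $f(t) := t/(1+t^2)$. Its only minimizer on $D$ is $0$, and both
  infima in~\eqref{eq:hyp} vanish. Take the barrier $B(t) := t + 1/t =
  1/f(t)$ and the parameters $\tau_k := f(k)^2$, which decrease
  strictly to zero. For $t > 0$,
  \[
    f(t) + \tau_k B(t) = 2f(k) + \frac{(f(t) - f(k))^2}{f(t)}.
  \]
  Since $f(1/k) = f(k)$, both $k$ and $1/k$ solve the $k$th
  subproblem. Choosing $x^k = k$ for odd $k$ and $x^k = 1/k$ for even
  $k$, we obtain an MBM sequence that accumulates at $0$ but does not
  converge.
\end{example}

The second example concerns the two adjustments in
Theorem~\ref{thm:loc}.

\begin{example}
  \label{ex:loc}
  Let $f(t) := \min\{t, |t-3| - 1\}$, $B(t) := 1/t$, $\tau_k :=
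  (k+1)^{-2}$ and $V := [-1,1]$. On $D \cap V = [0,1]$ we have $f(t) =
  t$. So~\eqref{eq:hyploc} holds, and local MBM produces $x^k =
  1/(k+1) \to 0$. For $U = V$, the only minimizer of $f$ on $D \cap U$
  is $\bar x = 0$, which is not optimal on $D$ because $f(3) = -1 <
  f(0)$. For $U = \R$, the only minimizer on $D \cap U$ is $\bar x = 3
  \notin V$, and the iterates do not converge to it.
\end{example}


\section{Final remarks}
\label{sec:final}

The convergence theorem for MBM comes down to~\eqref{eq:key}. The
first inequality there is the definition of a $w$-increasing function,
and the second is the definition of the iterate. The term $\tau_k
B(x^k)$, the only one whose behavior is not evident, sits in the middle
and needs no upper estimate. Coordinates play no role either. If
$\R^m_+$ is replaced by a pointed closed convex cone $K$ with nonempty
interior, the two orders are defined by $K$ and $\interior(K)$, and $B$
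takes values in $K$, then the proof of Theorem~\ref{thm:main} applies
as written with any $e \in \interior(K)$, because $K + \interior(K)
\subset \interior(K)$. This gives the optimality of accumulation points
for the extension of MBM to vector optimization suggested
in~\cite[Section~6]{FGDR18}.


\end{document}
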